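# Fast and Slow Customers in the Pool: The Limits of Learning to Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pool model of Cui, Jia and Lavastida, $n$ unit-demand customers check a posted price at Poisson times and leave when they buy. With $k$ prices and unknown valuations, their policy has regret $\tilde O((kn)^{2/3})$, provided that all customers check at one known rate. We determine how far this condition can be relaxed. For rates in a band of width $n^{-\gamma}$ and a fixed set of at least three prices, we find the exact regret exponent; regret $\tilde O(n^{2/3})$ is possible if and only if $\gamma\ge1/6$. For any fixed band, however narrow, the minimax regret is $n\exp\big(-(1+o(1))\sqrt{\tfrac12\ln n\ln\ln n}\big)$. With no restriction on the rates, sublinear regret is still possible, but its order depends on the number of prices. It is $n(\ln n)^{-1/(k-1)+o(1)}$ for $k$ prices and $\Theta(n/(\ln\ln n)^2)$ for a price interval. The last three lower bounds hold even if the seller knows every valuation.

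## 1. Introduction

A seller who faces a fixed population changes its demand curve with every sale. Cui, Jia and Lavastida (2023) capture this in the *unit-demand pool model* (UDPM). They show that a markdown is the best non-adaptive policy, give markdowns that are competitive without knowledge of the valuations, and give a learn-then-earn policy with regret $\tilde O((kn)^{2/3})$. They leave regret lower bounds open.

Their learning policy rests on one feature of the model: all customers check the price at the same known rate. The sales during a short price test then reveal how many customers would accept that price.

Consider, however, a retailer who discounts a coat for one day and sells a hundred units. The buyers may be most of a small group that visits daily, or a small part of a large group that visits monthly. A long clearance is useless in the first case and valuable in the second. The retailer must decide when to leave the full price before learning which case holds. Such differences are documented: Moon, Bimpikis and Mendelson (2018) find large variation in monitoring costs, related to price sensitivity.

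We ask how much of the learning guarantee survives when the rates differ.

### 1.1 The Heterogeneous Pool: An Informal Description

We make one change to the UDPM. Each customer has her own interaction rate, which may be related to her valuation in any way. The seller knows only a set that contains the rates.

This creates two obstacles. The first is **extrapolation**: the seller must predict the response to a long markdown from a short test.

The second is **cannibalization across time scales**. Even a very short test of a low price gives a discount to the fastest customers with higher valuations. To avoid this, the seller must first serve them at their own price. That takes longer, and so gives a discount to slower customers with still higher valuations. The effect can repeat at every price level.

### 1.2 Our Contributions

| Interaction rates | Price set | Regret |
|---|---|---|
| One known rate (Cui et al.) | $k$ prices | $\tilde O((kn)^{2/3})$ |
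| In $[\lambda,\lambda+n^{-\gamma}]$, $0<\gamma<1/4$ | fixed, $k\ge3$ | $\Theta(n^{1-f(\gamma)})$ |
| In a fixed band | at least 3 prices, or an interval | $n\,e^{-(1+o(1))\sqrt{\frac12\ln n\ln\ln n}}$ |
| Unrestricted | fixed, $k\ge2$ | $n(\ln n)^{-1/(k-1)+o(1)}$ |
| Unrestricted | an interval | $\Theta(n/(\ln\ln n)^2)$ |

*Table 1. The last four rows are minimax rates proved here, with $f(\gamma)=\min_{d\ge1}\max\{2d\gamma,\frac1{2d+2}\}$ over integers $d$.*

**1. How Much Heterogeneity Is Tolerable.** As the band widens, the regret exponent climbs a staircase with plateaus at $3/4,5/6,7/8,\dots$ (Theorem 1). The $n^{2/3}$ guarantee extends to bands of width $n^{-1/6}$ and to no polynomially wider band.

**2. A Fixed Band Rules Out Every Polynomial Saving.** If the rates may differ by one percent, no policy has regret $O(n^{1-\varepsilon})$ for any $\varepsilon>0$. We find the exact leading constant in the exponent of the best possible saving (Theorem 2).

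**3. Unrestricted Rates: Every Price Level Counts.**

(a) **A cascade of time scales.** We build instances in which each price level has its own time scale. They force regret $\Omega(n(\ln n)^{-1/(k-1)})$ on every set of $k$ prices, and $\Omega(n/(\ln\ln n)^2)$ on every interval.

(b) **Matching policies.** A descending sweep before the learning phase matches the first bound up to a factor $(\ln\ln n)^{1/(k-1)}$ (Theorem 3). A sweep with a random speed matches the second up to a constant (Theorem 4).

### 1.3 Related Work

#### 1.3.1 Pricing with Unknown Demand.
For a stream of independent customers and a price interval, the worst-case regret is $\tilde\Theta(n^{2/3})$ (Kleinberg and Leighton 2003). Broder and Rusmevichientong (2012) obtain lower bounds by balancing costly exploration against a quadratic loss, as we do in Section 4. Agrawal, Yin and Zeevi (2021) study a finite population under the Bass model and obtain regret of order $n^{2/3}$.

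The closest work is Cui et al. (2023). We use their model, their benchmark, the monotonicity and concavity of their revenue function, and their learn-then-earn outline. Their debiasing step needs the common rate, so we replace it. We know of no earlier regret bound for pools with unknown heterogeneous rates.

#### 1.3.2 Extrapolation of Exponential Mixtures.
Predicting the number of future first-time buyers is a version of the unseen species problem (Good and Toulmin 1956). There, prediction is possible up to a logarithmic multiple of the sample size (Orlitsky, Suresh and Wu 2016). The same phenomenon produces the time scale $1/\ln n$ in Section 5.

Batenkov, Demanet and Mhaskar (2019) study polynomial extrapolation of entire functions. Brown and Grabovsky (2024) find the sharp extrapolation exponent for completely monotone functions, and the same exponent appears in Appendix C.3. These works take the observation window as given. Here the seller must pay for it, and that cost determines the rates in Table 1.

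#### 1.3.3 Standard Tools.
We use two-point testing (Tsybakov 2009) and priors with matching moments (Lepski, Nemirovski and Spokoiny 1999). Choosing a scale uniformly on a logarithmic axis is a familiar device in online algorithms (Kao, Reif and Tate 1996).

## 2. Formulation

### 2.1 The Model and the Regret

The price set $\mathcal P\subset(0,1]$ is compact and the horizon is $[0,1]$. Customer $i\in[n]$ has a valuation $v_i>0$ and a rate $\lambda_i\in\Lambda$. She checks the price at the times of an independent Poisson process of rate $\lambda_i$. At the first check with price at most $v_i$, she buys and leaves. A customer with $v_i<\min\mathcal P$ is *null*.

A *detail-free* policy knows $n$, $\mathcal P$ and $\Lambda$. It sets the price from past sales and private randomness. Let $\mathrm{OPT}(\mathcal I)$ be the supremum of the expected revenue over deterministic price paths for the instance $\mathcal I$. Writing $R_X$ for the revenue of policy $X$, the minimax regret is
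$$\mathrm{Reg}_n(\mathcal P,\Lambda)=\inf_X\sup_{\mathcal I}\big(\mathrm{OPT}(\mathcal I)-\mathbb E[R_X]\big).$$
Our lower bounds also hold against any stronger benchmark.

### 2.2 Types and Clocks

For prices $p_1>\dots>p_k$, put $p_{k+1}=0$, $h_j=p_j-p_{j+1}$ and $h=\min_jh_j$. Thus $k\le1/h$. A customer has *type $j$* if $p_j$ is the highest price she accepts. There are $n_j$ such customers, and $N_j=n_1+\dots+n_j$.

The *exposure* $A_j(t)$ is the time in $[0,t]$ during which the price is at most $p_j$. By memorylessness, we may give the customers independent *clocks* $E_i\sim\mathrm{Exp}(\lambda_i)$ and let a type-$j$ customer buy when $A_j$ reaches $E_i$. Define
$$G_j(u)=\sum_{i\text{ of type }j}(1-e^{-\lambda_iu}),\qquad g_j=G_j'.$$

## 3. Detail-Dependent Policy

A markdown $\mathbf t\in\mathbb R_+^k$ posts $p_j$ for time $t_j$, in decreasing order of price. Write $t_{j:l}=t_j+\dots+t_l$. A type-$j$ customer pays at least $p_l$ exactly when her clock is at most $t_{j:l}$. Hence
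$$\mathrm{Rev}(\mathbf t)=\sum_{j\le l}h_l\,G_j(t_{j:l}).\tag{1}$$
This function is concave, non-decreasing and zero at the origin. In particular,
$$\mathrm{Rev}(a\mathbf t)\ge a\,\mathrm{Rev}(\mathbf t)\quad\text{for }a\in[0,1].\tag{2}$$

We need a quantitative form of the price monotonicity result of Cui et al. For a price path $X$, let $F(X)$ be the expected revenue from committing to $X$ in advance.

**Proposition 1 (Cost of Posting Prices Out of Order).** *If $X$ spends total time $t_j$ at each $p_j$, then $F(X)\le\mathrm{Rev}(\mathbf t)$. Suppose also that all type-$j$ customers have rate $\theta$, and that by some moment $X$ has spent time at most $\alpha$ at $p_j$ and at least $\alpha'$ below $p_j$. Then*
$$\mathrm{Rev}(\mathbf t)-F(X)\ge h_jn_j(1-e^{-\theta\alpha'})(e^{-\theta\alpha}-e^{-\theta t_j}).$$

Thus markdowns remain optimal among non-adaptive policies. The next lemma reduces general price sets to finite ones.

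**Lemma 1 (Thinning the Price Set).** *For $0<\epsilon\le\max\mathcal P$, some finite subset of $\mathcal P$ has $h\ge\epsilon$ and lowers $\mathrm{OPT}$ by at most $n\epsilon$ on every instance.*

**Remark 1.** The competitive guarantees of Cui et al. also survive heterogeneity. Their robust markdown does not depend on the rate, and its analysis applies to each customer separately. The difficulty lies in learning.

## 4. Adaptive Detail-Free Policy: Rates in a Band

Let $\Lambda=[\lambda,\lambda+\eta]\subset[\lambda,\bar\lambda]$, where $0<\lambda<\bar\lambda$ are fixed. In this section, the constants $c,C$ never depend on $n$, $\eta$ or $d$.

**Theorem 1 (The Regret Staircase).** *Fix a finite $\mathcal P$ with $k\ge3$ and let $\eta=n^{-\gamma}$. For $0<\gamma<1/4$,*
$$\mathrm{Reg}_n=\Theta\big(n^{1-f(\gamma)}\big),\qquad f(\gamma)=\min_{d\ge1}\max\Big\{2d\gamma,\ \frac1{2d+2}\Big\}.$$
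*For $\gamma\ge1/4$, the regret is $O(\sqrt n)$.*

The exponent equals $1-2\gamma$ on $[\frac18,\frac14)$, then $\frac34$ on $[\frac1{16},\frac18]$, then $1-4\gamma$ on $[\frac1{24},\frac1{16}]$, and so on. It is at most $2/3$ exactly when $\gamma\ge1/6$. The hard instances for this theorem contain null customers.

**Theorem 2 (A Fixed Band).** *Fix $\eta>0$ and a price set with at least three elements. Then*
$$\mathrm{Reg}_n=n\exp\Big(-(1+o(1))\sqrt{\tfrac12\ln n\,\ln\ln n}\Big).$$
*The lower bound holds even if all valuations are known and belong to $\mathcal P$.*

### 4.1 Key Component: Separating the Types Without Knowing the Rates

Sales at $p_j$ mix the types $1,\dots,j$. We separate them by alternating quickly among all prices, so that the higher types buy at almost the same speed at $p_{j-1}$ and at $p_j$.

A *cycle* of length $\delta$ posts each $p_l$ for time $w_l\delta$. Here $w_l=1/(2k)$ for $l<k$, and $w_k=1/2+1/(2k)$. Let $W_j=w_j+\dots+w_k\in[1/2,1]$. Suppose cycles run from time $0$. For a window $[t,t']$ made of whole cycles, let $S_l$ be its sales at $p_l$ and set
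$$Z_j=W_j\Big(\frac{S_j}{w_j}-\frac{S_{j-1}}{w_{j-1}}\Big),$$
omitting the second term when $j=1$.

**Lemma 2 (Cycling Estimator).** *Suppose all non-null customers have rate at most $B$. Then $Z_j$ is a sum of $N_j$ independent terms bounded in absolute value by $2k$, and*
$$\big|\mathbb EZ_j-G_j(W_jt')+G_j(W_jt)\big|\le N_jB^2\delta(t'-t),\qquad \operatorname{Var}Z_j\le4kBN_j(t'-t).$$

### 4.2 The Cycle-Then-Earn Policy

**Algorithm 1** (parameters $s\in(0,1)$ and an integer $d\ge1$).

1. Split $[0,s]$ into $d$ equal windows of $\lceil\sqrt n\rceil$ cycles each. Compute $Z_{j,m}$ in window $m=0,\dots,d-1$.
2. Put $\rho_j=W_js/d$. Let $\Pi_j$ be the polynomial of degree less than $d$ with $\Pi_j(m\rho_j)=e^{\lambda m\rho_j}Z_{j,m}/\rho_j$. Set $\hat g_j(u)=e^{-\lambda u}\Pi_j(u)$.
3. Let $\hat{\mathbf t}$ maximize (1) over markdowns of length $1$, with $G_j(u)$ replaced by $\int_0^u\hat g_j$. Run $(1-s)\hat{\mathbf t}$.

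**Proposition 2 (Upper Bound).** *For every finite $\mathcal P$ and every $d\ge1$,*
$$\mathrm{Reg}_n\le Cn\Big[(\eta^d/d!)^2+(h^3n)^{-1/(2d)}\Big],$$
*where $C$ depends only on $\lambda$ and $\bar\lambda$.*

The first term is the squared interpolation error. The second is the time needed to estimate $d$ coefficients.

### 4.3 The Lower Bound

All our lower bounds use the same setup. Choose prices $p_1>\dots>p_k$ in $\mathcal P$ with $p_1=\max\mathcal P$, and give every non-null customer one of these valuations. We may assume that the seller uses only these prices. Indeed, rounding any other price up to the next one preserves sales and raises revenue.

For $j<k$, there are $n_j$ customers of type $j$, all with a known rate $\theta_j$. A *last group* of $n_k$ customers is drawn independently from one of two laws, indexed by $b\in\{0,1\}$. Each member is either null or of type $k$ with a random rate. Let $\Phi_b$ be the distribution function of her clock, which is infinite if she is null.

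Define $\mathrm{Rev}_b$ and $F_b$ using $G_k=n_k\Phi_b$. The *loss* of a path is
$$L_b(X)=\max_{\mathbf t}\mathrm{Rev}_b(\mathbf t)-F_b(X)\ge0,$$
where the maximum is over markdowns of length $1$.

Given $s>0$, let $\sigma$ be the first time at which $A_k=s$, with $\sigma=1$ if there is none. Let $Y$ be the time spent at $p_1$ before $\sigma$. To *censor* a clock is to replace it by $\infty$ if it exceeds $s$.

**Lemma 3 (Reduction to Price Paths).** *Suppose the two joint laws of the censored clocks of the last group are within total variation distance $1/2$. Suppose there is a half-line $\mathcal Y$ such that every path with $Y\in\mathcal Y$ has $L_0\ge\ell$, and every other path has $L_1\ge\ell$. Then $\mathrm{Reg}_n\ge\ell/4-2\sqrt{kn}$.*

For a band we use three prices. The best time to leave $p_1$ depends on the last group. The seller can either test $p_3$ early for time $s$, at a cost of order $ns$, or miss that time by about $\varepsilon$, at a cost of order $n\varepsilon^2$. Matching moments makes a test of length $s=\varepsilon^2$ uninformative.

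**Proposition 3 (Lower Bound).** *If $\mathcal P$ has at least three elements, then for every $d\ge1$,*
$$\mathrm{Reg}_n\ge cn\min\Big\{\Big(\frac{\eta}{6d}\Big)^{2d},\ n^{-1/(2d+2)}\Big\}-C\sqrt n .$$
*If $d+1\ge\bar\lambda$, the same bound with first entry $(\eta/(6d+6))^{2d+2}$ holds when all valuations are known and belong to $\mathcal P$.*

### 4.4 Concluding the Proofs

*Proof of Theorem 1.* Let $\gamma<1/4$. Then $f(\gamma)<1/2$, so Proposition 3 gives the lower bound.

For the upper bound, take the least $d\ge1$ with $2d\gamma\ge1/(2d+2)$. Then $f(\gamma)\le2d\gamma$. Also $f(\gamma)\le1/(2d)$, by minimality if $d\ge2$ and because $f(\gamma)<1/2$ if $d=1$. Now apply Proposition 2. For $\gamma\ge1/4$, apply it with $d=1$. ∎

*Proof of Theorem 2.* Let $L=\sqrt{\frac12\ln n\ln\ln n}$ and $d=\lceil\sqrt{\ln n/(2\ln\ln n)}\rceil$. Both $2d\ln d$ and $(\ln n)/(2d)$ equal $(1+o(1))L$, and $d=o(L)$. The second part of Proposition 3 gives the lower bound. Lemma 1 with $\epsilon=e^{-L}$, followed by Proposition 2, gives the upper bound. ∎

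## 5. Adaptive Detail-Free Policy: Unrestricted Rates

Now let $\Lambda=(0,\infty)$ and let $n$ be large.

**Theorem 3 (Finite Price Sets).** *For every fixed set of $k\ge2$ prices,*
$$cn\Big(\frac1{\ln n}\Big)^{1/(k-1)}\le\mathrm{Reg}_n\le Cn\Big(\frac{\ln\ln n}{\ln n}\Big)^{1/(k-1)}.$$

**Theorem 4 (Price Intervals).** *For every fixed interval of positive length, $\mathrm{Reg}_n=\Theta\big(n/(\ln\ln n)^2\big)$. The upper bound holds for every price set.*

Both lower bounds hold even if all valuations are known and belong to $\mathcal P$.

### 5.1 A Cascade of Time Scales

We start with two populations that look alike for a time of order $1/\ln n$.

**Lemma 4 (Twin Populations).** *There are two laws of the rate for which $D=\Phi_0-\Phi_1$ satisfies $D'(u)>0$ and $0<D(u)\le e^{-1/(2u)}$ for all $u\in(0,1]$.*

Use these laws for the last group in Section 4.3, with $s=1/(4\ln n)$. Keep $p_1,p_2,p_k$ fixed as $n$ grows; the number of prices may grow. Choose constants $\mu,\mu'>0$ such that
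$$\mu(p_1-p_k)e^{-1/2}=\mu'p_k\,\frac{\Phi_0'(1/2)+\Phi_1'(1/2)}2 .\tag{3}$$
Normalize them so that $\mu+\mu'=1/2$, or $\mu+\mu'=1$ if $k=2$. Put $n_1=\mu n$ and $n_k=\mu'n$, and divide the other customers equally among the *middle* types $1<j<k$. Rounding these numbers changes every loss by $O(k)$, which is negligible.

Choose $1=\theta_1\le\theta_2\le\dots\le\theta_k=1/s$. For $j<k$, type $j$ has rate $\theta_j$. The symbol $\theta_k$ is only notation.

**Proposition 4 (The Cascade).** *Suppose $k=o(\sqrt{\theta_2})$ and, if $k\ge3$, that $n/\theta_2=o(\min_{1<j<k}h_jn_j)$. Then*
$$\mathrm{Reg}_n\ge c\min_{j<k}\frac{h_jn_j\theta_j}{\theta_{j+1}}-O(\sqrt{kn}),$$
*where $c>0$ depends only on $p_1,p_2,p_k$.*

The reason is as follows. To learn, the seller needs exposure $1/\theta_k$ at the lowest price. Exposure $1/\theta_{j+1}$ below $p_j$ gives a discount to a fraction $\theta_j/\theta_{j+1}$ of type $j$, unless that type has already had exposure $1/\theta_j$. The seller cannot meet this requirement at every level while type 1 is still being served.

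*Lower bound in Theorem 3.* Take $\theta_j=(4\ln n)^{(j-1)/(k-1)}$. ∎

*Lower bound in Theorem 4.* Let $k=2+\lceil\ln(4\ln n)\rceil$. Let $p_1,p_2,p_k$ be the top, midpoint and bottom of the interval, with $p_2,\dots,p_k$ equally spaced. Let $\theta_2,\dots,\theta_k$ run geometrically from $\sqrt{4\ln n}$ to $4\ln n$.

For middle types, $\theta_j/\theta_{j+1}\ge e^{-1/2}$ and $h_jn_j=\Theta(n/k^2)$. The term $j=1$ has the larger order $n/\sqrt{\ln n}$. Proposition 4 therefore gives $\Omega(n/k^2)$. ∎

### 5.2 The Sweep-Cycle-Earn Policy

The cascade suggests serving fast customers at their own price before learning. From now on, let $s=10\ln\ln n/\ln n$.

**Algorithm 2** (parameter: a markdown $\boldsymbol\tau$ with $\tau_k\ge s$, called the *sweep*).

1. Run $\boldsymbol\tau$.
2. Run $n$ cycles of total length $s$. Measuring time from their start, compute $Z_j(t)$ on the window $[0,t]$ for each cycle endpoint $t$.
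3. Let $\hat G_j$ be any sum of at most $n$ functions $1-e^{-\theta u}$, with $0<\theta\le\ln^2n$, such that $|\hat G_j(W_jt)-Z_j(t)|\le n^{3/5}$ at all these endpoints. If there is none, let $\hat G_j=0$.
4. For the remaining time $T$, run the markdown of length $T$ that maximizes (1) with $\hat G_j$ in place of $G_j$.

A type-$j$ customer who pays $p$ receives the *discount* $p_j-p$. Let $\mathrm{Disc}$ be the total discount in Steps 1 and 2. Let $\mathrm{OPT}_T$ be the best expected revenue of a markdown of length $T$ on the pool present before Step 1.

**Proposition 5 (Regret Is Governed by the Discount).** *If $k\le\ln n$, the expected revenue of Algorithm 2 is at least $\mathrm{OPT}_T-\mathbb E[\mathrm{Disc}]-O(kn/\ln n)$.*

It remains to choose the sweep. For $k$ fixed prices, its durations fall geometrically with ratio $s^{1/(k-1)}$. We precede it by a wait at $p_1$ that ends when sales slow down (Appendix C.4).

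For an interval, we make the exposure of valuation $p$ proportional to $e^{\beta p}$, with $\beta$ of order $\ln\ln n$. A customer whose rate matches her exposure receives a discount of order $1/\beta$. Randomizing the speed of the sweep makes such a match occur with probability $O(1/\beta)$. This gives the square in Theorem 4 (Appendix C.5).

## 6. Conclusion and Future Directions

The non-adaptive guarantees for the UDPM do not need a common interaction rate. A regret bound of the form $n^{1-\varepsilon}$ does need the rates to be nearly equal, and Theorem 1 says how nearly. Our results are asymptotic, and we have not tried to limit computation or the number of price changes. Three questions remain.

- **The Remaining Gap.** Can the factor $(\ln\ln n)^{1/(k-1)}$ in Theorem 3 be removed?
- **Two Prices.** The lower bounds in Theorems 1 and 2 use three prices. What are the rates for two?
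- **Observed Visits.** Our seller sees only sales. How much is gained by tracking visits that end without a purchase?

## Appendix A. Omitted Proofs from Section 3

### A.1 Proof of Proposition 1

Fix a type-$j$ customer with rate $\theta$, and fix $l\ge j$. Let $a(u)$ be the time in $[0,u]$ with price in $[p_l,p_j]$, and let $a_-(u)$ be the time with price below $p_l$. She pays at least $p_l$ with probability
$$\int_0^1\theta e^{-\theta(a+a_-)}\,da=1-e^{-\theta t_{j:l}}-\int_0^1\theta e^{-\theta a}(1-e^{-\theta a_-})\,da .$$
Multiply by $h_l$ and sum over $l$ and over customers. The last integral is nonnegative, which proves $F(X)\le\mathrm{Rev}(\mathbf t)$.

For $l=j$, the part of that integral after the given moment is at least $(1-e^{-\theta\alpha'})(e^{-\theta\alpha}-e^{-\theta t_j})$. This proves the second claim. ∎

### A.2 Proof of Lemma 1

The argument above, with the sum over $l$ replaced by an integral over price thresholds, shows that non-increasing paths suffice for any $\mathcal P$.

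Select the least price that is at least $\epsilon$. Then repeatedly select the least price at least $\epsilon$ above the previous one. Given a non-increasing path, round each price down to a selected price, and send prices below $\epsilon$ to the lowest selected price. The new path is non-increasing.

A customer who paid $p\ge\epsilon$ now buys no later, and so pays at least $p-\epsilon$. Every other customer contributed less than $\epsilon$. ∎

## Appendix B. Omitted Proofs from Section 4

### B.1 Proof of Lemma 2

The cycles are deterministic, so customers contribute independently. Only types $1,\dots,j$ contribute, and each contribution has absolute value at most $2k$.

Consider a customer with rate $\theta$ who is present at the start of a cycle and accepts $p_l$. She buys at $p_l$ in that cycle with probability between $(1-B\delta)\theta w_l\delta$ and $\theta w_l\delta$.

If her type is less than $j$, her two expected contributions to $Z_j$ cancel to within $B^2\delta^2$. If her type is $j$, both her expected contribution and her probability of buying in the cycle lie between $(1-B\delta)\theta W_j\delta$ and $\theta W_j\delta$. Summing over customers and over the $(t'-t)/\delta$ cycles gives the bias bound.

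Each contribution has second moment at most $B(t'-t)(1/w_j+1/w_{j-1})\le4kB(t'-t)$. ∎

### B.2 Proof of Proposition 2

Take $s=8e(h^3n)^{-1/(2d)}$. If $s\ge1$ the claim is trivial, so assume $s<1$.

**Step 1: Estimation.** Let $I_j(u)=G_j(u+\rho_j)-G_j(u)$. There are three sources of error on $[0,1]$.

First, $|I_j/\rho_j-g_j|\le\bar\lambda^2n_js$.

Second, $e^{\lambda u}I_j(u)/\rho_j$ is a sum of $n_j$ terms $c_ie^{-(\lambda_i-\lambda)u}$ with $0\le c_i\le\bar\lambda$. Interpolating it at $d$ points of $[0,1]$ gives error at most $\bar\lambda n_j\eta^d/d!$.

Third, Lemma 2 gives $\mathbb E(Z_{j,m}-I_j(m\rho_j))^2\le CkN_js/d$. The $m$-th Lagrange basis polynomial is bounded on $[0,1]$ by $\rho_j^{1-d}/(m!(d-1-m)!)$. Since $\rho_j\ge s/(2d)$, these bounds sum to
$$\frac{(2/\rho_j)^{d-1}}{(d-1)!}\le(4e/s)^{d-1}.$$
By Minkowski's inequality, there are random variables $\zeta_j\ge0$ with
$$\|\hat g_j-g_j\|_\infty\le Cn_j\Big(s+\frac{\eta^d}{d!}\Big)+\sqrt{N_j}\,\zeta_j,\qquad\mathbb E\zeta_j^2\le Ckd\,(4e/s)^{2d-1}.\tag{4}$$

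**Step 2: Optimization.** Let $\mathbf t^*$ be optimal, and put
$$\mathbf z=\hat{\mathbf t}-\mathbf t^*,\qquad H=\sum_{j\le l}h_ln_jz_{j:l}^2,\qquad\mathcal L=\mathrm{Rev}(\mathbf t^*)-\mathrm{Rev}(\hat{\mathbf t}).$$
We have $G_j''\le-\lambda^2e^{-\bar\lambda}n_j$ on $[0,1]$. Optimality of $\mathbf t^*$ for the true objective and of $\hat{\mathbf t}$ for the estimated one gives
$$cH\le\mathcal L\le\sum_{j\le l}h_l\|\hat g_j-g_j\|_\infty|z_{j:l}|.\tag{5}$$

The noise in (4) involves $N_j$, whereas $H$ involves $n_j$. To compare them, use $z_{j:l}=z_{i:l}-z_{i:j-1}$ for $i\le j$, with empty sums equal to zero:
$$\sum_{j\le l}h_lN_jz_{j:l}^2\le2\sum_{i\le j\le l}h_ln_i(z_{i:l}^2+z_{i:j-1}^2)\le2kH+\frac{2H}h\le\frac{4H}h.$$
By (4) and Cauchy–Schwarz, the right side of (5) is at most
$$C\sqrt H\Big[\sqrt n\Big(s+\frac{\eta^d}{d!}\Big)+\Big(\frac1h\sum_j\zeta_j^2\Big)^{1/2}\Big].$$
Using $H\le\mathcal L/c$ and $k\le1/h$, we obtain
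$$\mathbb E\mathcal L\le C\big[ns^2+n(\eta^d/d!)^2+dh^{-3}(4e/s)^{2d-1}\big].$$
By the choice of $s$, the last term in brackets is at most $ns$.

**Step 3: The learning phase.** By (2), shortening $\hat{\mathbf t}$ costs at most $ns$. At most $\bar\lambda ns$ customers leave during learning, in expectation. The regret is therefore at most $\mathbb E\mathcal L+Cns$. ∎

### B.3 Proof of Lemma 3

Censoring the last group's clocks does not change the run of a policy before $\sigma$. So $Y$ is a function of the censored clocks, the other clocks and the seller's randomness. It follows that
$$\mathbb P_0(Y\in\mathcal Y)+\mathbb P_1(Y\notin\mathcal Y)\ge1/2 .$$
Hence $\mathbb E_bL_b(X)\ge\ell/4$ for some $b$, where $X$ is the realized path.

Next we compare $\mathbb E_bR_X$ with $\mathbb E_bF_b(X)$. For $j<k$, let $M_j(u)$ count the type-$j$ clocks above $u$. The expected revenue from this type is $\mathbb E\int X_t\theta_jM_j(A_j(t))\,dA_j(t)$. Its contribution to $\mathbb EF_b(X)$ is the same expression with $n_je^{-\theta_ju}$ in place of $M_j(u)$. The difference is at most
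$$\int_0^1\theta_j\,\mathbb E|M_j(u)-n_je^{-\theta_ju}|\,du\le\int_0^\infty\theta_j\sqrt{n_je^{-\theta_ju}}\,du=2\sqrt{n_j}.$$

The last group pays $p_kn_k\hat\Phi(A_k(1))$, where $\hat\Phi$ is the empirical distribution function of its clocks. The inequality $\mathbb P(\|\hat\Phi-\Phi_b\|_\infty>z)\le2e^{-2n_kz^2}$ (Massart 1990) bounds the corresponding difference by $2\sqrt{n_k}$. Thus $\mathbb E_bR_X\le\mathbb E_bF_b(X)+2\sqrt{kn}$.

Finally, $\mathbb E_b\mathrm{OPT}(\mathcal I)\ge\max_{\mathbf t}\mathrm{Rev}_b(\mathbf t)$. The regret averaged over the random instance is therefore at least $\ell/4-2\sqrt{kn}$. ∎

### B.4 Proof of Proposition 3

**Step 1: Two laws.** Let $\psi_r(u)=\big((1-e^{-\eta u/r})/2\big)^r$. For $u\in[0,1]$,
$$e^{-\eta}(\eta u/2r)^r\le\psi_r(u)\le(\eta u/2r)^r.$$
Put $r_m=\lambda+m\eta/r$ and $q_m=2^{-r}\binom rm$ for $m=0,\dots,r$. Then $\sum_m(-1)^mq_me^{-r_mu}=e^{-\lambda u}\psi_r(u)$. Write $\Delta=\Phi_1'-\Phi_0'$.

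For the first claim, take $r=d$. A member of the last group has type 3 and rate $r_m$ with probability $q_m/2$ under law 0, and with probability $(q_m/2)(1+(-1)^m\lambda/r_m)$ under law 1. Otherwise she is null. Then $\Delta(u)=\frac\lambda2e^{-\lambda u}\psi_d(u)$.

For the second claim, take $r=d+1$ and use the probabilities $q_m$ and $q_m(1+(-1)^m)$. No customer is null, and
$$\Delta(u)=e^{-\lambda u}\psi_r(u)\Big(\lambda-\frac{\eta}{e^{\eta u/r}-1}\Big).$$
The fraction lies in $[r/u-\eta,\ r/u]$. Since $r\ge\bar\lambda$, the last factor has absolute value in $[2r/(3u),\ r/u]$ when $0<u\le1/3$.

In both cases,
$$|\Delta(1/3)|\ge c\,(\eta/6r)^r,\qquad|\Delta(u)|\le C|\Delta(1/3)|(3u)^d\quad(0<u\le1/3).$$
Replacing law 1 by a mixture of the two laws scales $\Delta$ down. Do so until $|\Delta(1/3)|$ equals
$$\varepsilon=c_0\min\{(\eta/6r)^r,\ n^{-1/(4d+4)}\},$$
where $c_0$ is a small constant. Set $s=\varepsilon^2$.

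Both $\Phi_0'$ and $1-\Phi_0$ are bounded below by a positive constant on $[0,1]$. The $\chi^2$-divergence for one censored clock is therefore at most
$$C\int_0^s\Delta^2\le C(3s)^{2d+2}\le\frac{C(3c_0^2)^{2d+2}}n\le\frac1{2n}.$$
The joint Kullback–Leibler divergence is then at most $1/2$. Pinsker's inequality gives the total variation condition of Lemma 3.

**Step 2: The best time to leave $p_1$ moves.** Let $k=3$ and $\theta_1=\theta_2=\lambda$. Write $R_b(x,z)=\mathrm{Rev}_b(x,1-x-z,z)$. By (1),
$$\partial_xR_b=h_1g_1(x)-h_2g_2(1-x-z)-h_3g_2(1-x),$$
$$\partial_zR_b=h_3n_3\Phi_b'(z)-h_2g_1(1-z)-h_2g_2(1-x-z).$$
Choose $n_1/n_2$, and then $n_3/n_2$, so that both derivatives of $R_0$ vanish at $(x_0,z_0)=(1/3,1/3)$. Scale the counts to sum to $n$. Each is at least $cn$. Rounding them changes losses by $O(1)$, which the term $C\sqrt n$ absorbs.

The Hessian of $R_b$ has eigenvalues in $[-Cn,-cn]$; the upper bound comes from the terms $h_1G_1(x)+h_2G_1(1-z)$. Also $\|\nabla R_1(x_0,z_0)\|=h_3n_3\varepsilon$. Hence the maximizer $(x_1,z_1)$ of $R_1$ is within $C\varepsilon$ of $(x_0,z_0)$. For small $c_0$, it is interior and satisfies $1-x_1-z_1\ge1/4$. The gradient of $R_1$ vanishes there, so the two points are at least $c\varepsilon$ apart.

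The function $\partial_xR_b$ does not depend on $b$ and vanishes at both points. Moreover, $|\partial_z\partial_xR_b|=h_2|g_2'|\ge cn$ and $|\partial_x^2R_b|\le Cn$. The mean value theorem gives $|z_1-z_0|\le C|x_1-x_0|$. Therefore
$$|x_1-x_0|\ge c\varepsilon.\tag{6}$$

**Step 3: Every path pays.** We claim that
$$L_b(X)\ge cn\min\{(Y-x_b)^2,\ s\}.\tag{7}$$
Let $\mathbf t$ be the total times that $X$ spends at the three prices. By strong concavity,
$$L_b(X)\ge cn\big[(t_1-x_b)^2+(t_3-z_b)^2\big]+\big[\mathrm{Rev}_b(\mathbf t)-F_b(X)\big].$$
If $t_2<1/5$ or $t_1=Y$, the first term proves (7). Otherwise $\sigma<1$, and we apply Proposition 1 at time $\sigma$.

- If $X$ has spent at most $1/10$ at $p_2$ by then, take $j=2$, $\alpha=1/10$ and $\alpha'=s$. The second term is at least $cns$.
- If not, take $j=1$, $\alpha=Y$ and $\alpha'=1/10$. The second term is at least $cn(t_1-Y)$, and $(t_1-x_b)^2+(t_1-Y)\ge(Y-x_b)^2/2$.

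This proves (7). Let $\mathcal Y$ be the set of points closer to $x_1$ than to $x_0$. By (6) and (7), Lemma 3 applies with $\ell=cn\varepsilon^2$. ∎

## Appendix C. Omitted Proofs from Section 5

### C.1 Proof of Lemma 4

Let $\omega$ have density $(1-\cos\omega)/(\pi\omega^2)$. Its characteristic function is $K(x)=(1-|x|)_+$. Since $K(2)=0$, multiplying the density by $1-\frac12\cos2\omega$ or by $1+\frac12\cos2\omega$ gives a probability density. Call these laws 0 and 1, and let the rate be $\omega^2/2$.

For a standard normal $\mathsf N$, we have $e^{-\omega^2u/2}=\mathbb E_{\mathsf N}\cos(\omega\sqrt u\,\mathsf N)$. Hence
$$D(u)=\mathbb E\big[\cos(2\omega)e^{-\omega^2u/2}\big]=\mathbb EK(\sqrt u\,\mathsf N-2)=\int_1^3K(x-2)\frac{e^{-x^2/(2u)}}{\sqrt{2\pi u}}\,dx .$$
For $x>1$, the Gaussian density has positive derivative in $u\in(0,1]$. Also $D(u)\le\mathbb P(\sqrt u\,\mathsf N\ge1)\le e^{-1/(2u)}$. ∎

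### C.2 Proof of Proposition 4

Since $D$ increases, the two laws of one censored clock are at total variation distance $D(s)\le n^{-2}$. So the first condition of Lemma 3 holds. We verify the second with $\mathcal Y=[1/2,\infty)$.

**Step 1: The two laws call for different times at $p_1$.** For $0\le x\le y\le1$, define
$$\Psi_b(x,y)=\mu\big[(p_1-p_2)(1-e^{-x})+(p_2-p_k)(1-e^{-y})+p_k(1-e^{-1})\big]+\mu'p_k\Phi_b(1-y).$$
This function does not depend on $n$. It is strictly increasing in $x$ and strictly concave along the diagonal, so it has a unique maximizer $(x_b,x_b)$. By (3) and $D'(1/2)>0$, we have $x_0<1/2<x_1$. By compactness, there is a constant $\kappa>0$ such that
$$\Psi_0\le\max\Psi_0-\kappa\ \text{ when }x\ge\tfrac12,\qquad\Psi_1\le\max\Psi_1-\kappa\ \text{ when }x\le\tfrac12+\kappa .$$

Let $V=\sum_{1<j<k}n_jp_j$. By (1), every markdown of length $1$ satisfies
$$\mathrm{Rev}_b(\mathbf t)\le V+n\Psi_b(t_1,1-t_k).$$
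Conversely, take $t_1=x_b$, $t_k=1-x_b$, and $t_j=\theta_2^{-1/2}$ for middle $j$. This markdown has length $1+o(1)$ and earns at least $V(1-e^{-\sqrt{\theta_2}})+n\max\Psi_b$. By (2), the optimum is at least $V+n\max\Psi_b-o(n)$.

Thus, for a path with total times $\mathbf t$,
$$L_0\ge\kappa n/2\ \text{ if }t_1\ge\tfrac12,\qquad L_1\ge\kappa n/2\ \text{ if }t_1\le\tfrac12+\kappa .$$
Since $t_1\ge Y$, this settles all paths with $Y\in\mathcal Y$. It remains to bound $L_1$ when $Y<1/2$ and $t_1>1/2+\kappa$.

**Step 2: Each middle price must be used.** Suppose $t_j<2/\theta_j$ for a middle $j$. Adding $1/\theta_j$ to $t_j$ raises (1) by at least $h_jn_j(e^{-2}-e^{-3})$. Rescaling to length $1$ costs at most $n/\theta_j=o(h_jn_j)$. Hence $L_1\ge ch_jn_j$. We may therefore assume $t_j\ge2/\theta_j$ for all middle $j$.

**Step 3: Some level is exposed too early.** Since $t_1>Y$, we have $\sigma<1$ and $A_k(\sigma)=1/\theta_k$. Consider the first moment at which $A_{j+1}\ge1/\theta_{j+1}$ for some $1\le j<k$, and fix such a $j$. This moment is no later than $\sigma$. We apply Proposition 1 there, with $\alpha'=1/\theta_{j+1}$.

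- If $j\ge2$, then $A_j\le1/\theta_j$ by continuity and the choice of the moment. Take $\alpha=1/\theta_j$, and recall that $t_j\ge2/\theta_j$.
- If $j=1$, the time already spent at $p_1$ is at most $Y<1/2$. Take $\alpha=1/2$, and recall that $t_1>1/2+\kappa$.

In either case,
$$L_1\ge ch_jn_j\big(1-e^{-\theta_j/\theta_{j+1}}\big)\ge\frac c2\cdot\frac{h_jn_j\theta_j}{\theta_{j+1}}.$$
Lemma 3 completes the proof. ∎

### C.3 Proof of Proposition 5

**An extrapolation bound.** Let $\varphi$ be entire, with $|\varphi|\le1$ on $\operatorname{Re}z\ge0$ and $|\varphi|\le\epsilon\le1$ on $[0,a]$, where $0<a\le1$. Then
$$|\varphi(u)|\le\epsilon^{2a/\pi}\quad\text{for }u\in[0,1].\tag{8}$$
To prove this, we use the two-constants theorem (Ransford 1995, Section 4.3). It states that an analytic function bounded by $1$ in a domain, and by $\epsilon$ on part of the boundary, is bounded at each point by $\epsilon^m$, where $m$ is the harmonic measure of that part.

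The map $z\mapsto\sqrt{z^2-a^2}$ sends the right half-plane slit along $(0,a]$ onto the right half-plane. It sends the two sides of the slit onto $i[-a,a]$. Seen from $u\in(a,1]$, the slit therefore has harmonic measure $\frac2\pi\arcsin(a/u)\ge2a/\pi$. This proves (8).

**Estimation.** Let $\mathcal S$ be the set of non-null customers left after the sweep, and let $G_j^{\mathcal S}$ be their response functions. Each has had exposure at least $s$. So all have rate at most $B=\ln^2n$, except with probability $ne^{-sB}\le1/n$. Condition on such a set $\mathcal S$.

In Lemma 2, the bias is at most $B^2$. Hoeffding's inequality and a union bound show that, with probability at least $1-1/n$, every $G_j^{\mathcal S}$ is feasible in Step 3. Both $G_j^{\mathcal S}$ and $\hat G_j$ are $nB$-Lipschitz, and the cycles have length at most $1/n$. Hence
$$|\hat G_j-G_j^{\mathcal S}|\le2n^{3/5}+2B\le4n^{2/3}\quad\text{on }[0,s/2].$$
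Apply (8) to $(\hat G_j-G_j^{\mathcal S})/(4n)$. It gives
$$|\hat G_j-G_j^{\mathcal S}|\le4n\cdot n^{-s/(3\pi)}\le4n/\ln n\quad\text{on }[0,1].$$
By (1), the markdown $\hat{\mathbf t}$ chosen in Step 4 is within $8kn/\ln n$ of optimal for $\mathcal S$.

**Revenue.** Let $r_i(\mathbf t)$ be the expected payment of customer $i$ under $\mathbf t$, and let $\mathbf t^*$ attain $\mathrm{OPT}_T$. A type-$j$ customer who buys in Step 1 or 2 pays $p_j$ minus her discount, and $p_j\ge r_i(\mathbf t)$ for every $\mathbf t$. Given the outcome of these steps, the expected total revenue is thus at least
$$\sum_{i\notin\mathcal S}r_i(\mathbf t^*)+\sum_{i\in\mathcal S}r_i(\hat{\mathbf t})-\mathrm{Disc}\ \ge\ \mathrm{OPT}_T-\frac{8kn}{\ln n}-\mathrm{Disc}.$$
The two failure events cost $O(1)$. ∎

### C.4 Proof of the Upper Bound in Theorem 3

Let $\xi=s^{1/(k-1)}$. Post $p_1$ in blocks of length $\xi$ until a block has at most $3n\xi/h_1$ sales. There are only $n$ customers, so this wait ends at a time $T_0\le1/3+\xi$.

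Then run Algorithm 2 on the remaining pool, with $\tau_1=0$ and $\tau_j=\xi^{j-1}$ for $j\ge2$. Its first two steps take time at most $3\xi$.

Let $\mathcal E$ be the event that, in every block contained in $[0,1]$, the number of type-1 clocks is within $n\xi$ of its mean. By Hoeffding's inequality, $\mathbb P(\mathcal E)\ge1-1/n$. These means are non-increasing from block to block, since $G_1$ is concave.

**The wait is nearly free.** Let $\mathbf t^*$ be optimal. By (2), adding $\xi$ to $t_1^*$ raises the revenue by at most $n\xi$. By (1), therefore,
$$G_1(t_1^*+\xi)-G_1(t_1^*)\le n\xi/h_1 .$$
On $\mathcal E$, any block that starts at or after $t_1^*$ ends the wait. Hence $T_0\le t_1^*+2\xi$.

Compare our policy with the markdown obtained by adding $2\xi$ to $t_1^*$, run for time $1+2\xi$. That markdown earns at least $\mathrm{OPT}$. On the event $\{T_0\le t_1^*+2\xi\}$, which is determined at time $T_0$, the two agree until $T_0$. Afterwards the markdown earns at most $\mathrm{OPT}_{1+2\xi-T_0}$ from the remaining pool, in conditional expectation.

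Our final phase has length at least $1-T_0-3\xi$. By (2) and Proposition 5, the regret is at most $\mathbb E[\mathrm{Disc}]+O(n\xi)$.

**The discount.** On $\mathcal E$, each of the three blocks after $T_0$ contains at most $3n\xi/h_1+2n\xi$ type-1 clocks. Type 1 therefore contributes $O(n\xi)$. Type $k$ receives no discount.

A customer of middle type $j$ with rate $\theta$ receives a discount only if she survives time $\xi^{j-1}$ at $p_j$ and then buys within a further exposure of $3\xi^j$. This has probability at most
$$3\theta\xi^je^{-\theta\xi^{j-1}}\le3\xi/e,$$
whatever $\theta$ is. The regret is thus $O(n\xi)$. ∎

### C.5 Proof of the Upper Bound in Theorem 4

Let $\beta=\frac14\ln\ln n$. Apply Lemma 1 with $\epsilon=\beta^{-2}$, which leaves $k\le\beta^2$ prices. Draw $U$ uniformly from $[\beta,2\beta]$ and set
$$a_j=e^{-U-\beta(1-p_j)}\ \ (j\le k),\qquad a_{k+1}=0,\qquad\tau_j=a_j-a_{j+1}.$$
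The sweep gives type $j$ exposure $a_j$. Its length is $a_1\le e^{-\beta}$, and $\tau_k=a_k\ge(\ln n)^{-3/4}\ge s$. Run Algorithm 2. By (2) and Proposition 5, the regret is at most $\mathbb E[\mathrm{Disc}]+O(n/\beta^2)$.

Fix a type-$j$ customer with rate $\theta$. She buys during the cycles with probability at most $\theta se^{-\theta a_k}\le s/a_k=o(\beta^{-2})$.

For the sweep, put $y=\theta a_j$ and $\phi(z)=e^{-y(1-e^{-\beta z})}-e^{-y}$. Given $U$, she buys during the sweep at a price of at most $p_{l+1}$ with probability $\phi(p_j-p_{l+1})$. Since $\phi$ decreases, her expected discount given $U$ is
$$\sum_{l=j}^{k-1}h_l\,\phi(p_j-p_{l+1})\le\int_0^\infty\phi(z)\,dz=\frac1\beta\int_0^1\frac{e^{-y(1-w)}-e^{-y}}w\,dw .$$
The variable $\ln y$ is uniform on an interval of length $\beta$. Averaging over it and using Frullani's integral bounds the discount by
$$\frac1{\beta^2}\int_0^1\frac{dw}w\int_0^\infty\frac{e^{-y(1-w)}-e^{-y}}y\,dy=\frac1{\beta^2}\int_0^1\frac{-\ln(1-w)}w\,dw=\frac{\pi^2}{6\beta^2}.$$
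Summing over customers gives regret $O(n/\beta^2)=O(n/(\ln\ln n)^2)$. ∎
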